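\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\DD}{\mathrm{DD}}
\newcommand{\B}{\mathcal{B}}

\title{Optimal Unions of Minimum Driver Sets in Duplex Networks:
A Short Proof by Path Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Each layer of a duplex network usually has many minimum driver sets, and one
wants to choose a set for each layer so that the union is smallest. The
CLAP-or-Optimal theorem of Zheng and Zhang says that a pair of maximum
matchings achieves this if and only if it admits no cross-layer augmenting
path (CLAP). We give a short, self-contained proof. Pairs of matchings are
encoded as orientations of one fixed graph, in which CLAPs become directed
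paths. One implication then follows by reversing a path, and the other by
counting the edges inside a set. The meta-graph, the classification of its
endpoints and the analysis of overlapping paths in the original proof are not
needed. For matchings of prescribed sizes that are not maximum, the CLAP
criterion can fail, while the directed-path criterion remains exact.
\end{abstract}
}

\begin{document}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Structural controllability asks where a networked linear system must receive
inputs when only its pattern of interactions is known \cite{lin}. In the
matching model of Liu et al.\ \cite{liu}, a minimum driver set consists of the
nodes left unmatched by a maximum matching. Such a set is rarely unique. The
choice matters in a network with two layers, because a node that drives both
layers is paid for only once.

Menichetti et al.\ \cite{menichetti} require the two layers to have the same
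drivers. Zheng and Zhang \cite{zz} let each layer keep its own minimum driver
set and minimize the size of the union. Their main result, the
\emph{CLAP-or-Optimal} theorem \cite[Theorem~4]{zz}, states that the union is
smallest exactly when no chain of driver exchanges of a certain form exists.
They call such a chain a cross-layer augmenting path (CLAP), by analogy with
Berge's theorem \cite{berge}.

The proof in \cite{zz}, the only one we know of in the literature, has two
parts. To turn a CLAP into an improvement, it argues that the exchanges along
a shortest CLAP do not interfere. To turn an improvement into a CLAP, it
decomposes two symmetric differences of matchings, assembles the pieces into a
labeled meta-graph, sorts the nodes into nine types, and evaluates each
component by its endpoints.

Several earlier lines of work are close to this problem. The matchable node
sets of a layer form a transversal matroid \cite{ef}, so the optimization
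problem is an instance of matroid intersection \cite{edmonds,lawler}. Ford and
Fulkerson \cite{ff} find common transversals by a flow through two bipartite
graphs placed back to back, and our auxiliary graph follows their layout.
Ramos et al.\ \cite{ramos} use a weighted matching to minimize the union of
actuated and measured nodes in a strongly connected network. The technique of
reversing a path, or else counting the edges in a reachable set, is classical
in the theory of orientations with degree constraints \cite{hakimi,fg}. The
form nearest to ours is the characterization of egalitarian orientations by
Borradaile et al.\ \cite{borradaile}; see also \cite[Section~4.1]{fm}.

Our contribution is an encoding under which this elementary technique proves
the whole theorem:
\begin{itemize}
\item \textbf{A short proof of CLAP-or-Optimal.} For maximum matchings, the
setting fixed in \cite[Remark~1]{zz}, Section~\ref{sec:framework} proves the
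theorem from the definitions. It uses no outside result.
\item \textbf{A criterion for all budgets.} The same argument characterizes
optimal pairs of matchings of any two prescribed sizes
(Theorem~\ref{thm:path}). A two-node example shows that CLAPs do not suffice
in this generality.
\item \textbf{Algorithmic consequences.} For maximum matchings, we recover the
correctness of the shortest-CLAP iteration of \cite{zz}. A standard flow
algorithm run on our graph improves its worst-case time bound.
\end{itemize}

\section{Preliminaries and Problem Definition}

This section recalls the notions of \cite{zz} that occur in the theorem.
Graphs are finite. A path repeats no vertex, whereas a walk may.

\subsection{Foundational Concepts}

A duplex network consists of directed graphs $G_1=(V,E_1)$ and $G_2=(V,E_2)$
on a common set of $N$ nodes. The \emph{bipartite representation} $\B_\ell$ of
layer $\ell$ has sides $V_\ell^+=\{v_\ell^+:v\in V\}$ and
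$V_\ell^-=\{v_\ell^-:v\in V\}$, with an edge $u_\ell^+v_\ell^-$ for each
$(u,v)\in E_\ell$. A matching $M_\ell$ of $\B_\ell$ has the \emph{driver set}
\[
D_\ell=\{v\in V: v_\ell^-\text{ is not matched by }M_\ell\}.
\]
A path in $\B_\ell$ is \emph{alternating} if its edges lie in and out of
$M_\ell$ in turn.

\subsection{Problem Formulation and Equivalent Objectives}

\begin{definition}[States and Budgets]
Fix \textbf{budgets} $k_1,k_2$. A \textbf{state} is a pair $M=(M_1,M_2)$ of
matchings of $\B_1$ and $\B_2$ with $|M_\ell|=N-k_\ell$, that is, with
$|D_\ell|=k_\ell$. The budgets are \textbf{minimum} if both matchings are
maximum matchings.
\end{definition}

For a state, put $\DD_1=D_1\setminus D_2$ and $\DD_2=D_2\setminus D_1$. Its
\emph{union driver set} is $U=D_1\cup D_2$, and its \emph{difference mass} is
$\Delta=|\DD_1|+|\DD_2|$. The state is \emph{optimal} if it minimizes $|U|$
among all states with the given budgets. Since $|\DD_1|-|\DD_2|=k_1-k_2$,
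\begin{equation}\label{eq:objective}
|U|=k_2+|\DD_1|,\qquad \Delta=k_2-k_1+2|\DD_1|.
\end{equation}
Thus $|U|$, $\Delta$ and $|\DD_1|$ are minimized by the same states.

\subsection{Definition of a CLAP}

\begin{definition}[Admissible Segment]
In a given state, $u\xrightarrow{\ell}v$ is an \textbf{admissible segment} if
some alternating path in $\B_\ell$, called a \emph{witness}, joins $u_\ell^-$
to $v_\ell^-$, and the following \emph{polarity condition} holds:
\begin{itemize}
\item $u\in D_1$ and $v\notin D_1$, if $\ell=1$;
\item $u\notin D_2$ and $v\in D_2$, if $\ell=2$.
\end{itemize}
\end{definition}

\begin{definition}[Cross-Layer Augmenting Path]
A \textbf{CLAP} is a chain of admissible segments
\[
v_0\xrightarrow{\ell_1}v_1\xrightarrow{\ell_2}\cdots\xrightarrow{\ell_r}v_r
\]
through distinct nodes, with $v_0\in\DD_1$, $v_r\in\DD_2$, and consecutive
segments in different layers.
\end{definition}

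\section{The Orientation Framework}\label{sec:framework}

We first translate states and CLAPs into the language of orientations, and
then prove the theorem.

\subsection{The Auxiliary Graph}

Take $\B_1$, $\B_2$, the node set $V$ and two new vertices $h_1,h_2$, called
\emph{hubs}. Arrange them in columns from left to right:
\[
h_1\ \mid\ V_1^+\ \mid\ V_1^-\ \mid\ V\ \mid\ V_2^-\ \mid\ V_2^+\ \mid\ h_2 .
\]
Give each vertex of $\B_\ell$ one more edge, its \emph{stem}, by joining
$v_\ell^+$ to $h_\ell$ and $v_\ell^-$ to $v$. Call the resulting graph
$\Gamma$. Each of its edges joins adjacent columns.

\begin{definition}[Orientation of a State]
In the orientation $\Gamma(M)$ of $\Gamma$, the edges of $M_1\cup M_2$ and the
stems of matched vertices point right. All other edges point left. We write
$d_M$ for the out-degree in $\Gamma(M)$.
\end{definition}

A node $v\in V$ lies on exactly two edges, both stems, and
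\begin{equation}\label{eq:stems}
v\to v_1^-\iff v\in D_1,\qquad v\to v_2^-\iff v\notin D_2 .
\end{equation}
Hence, for $v\in V$,
\begin{equation}\label{eq:degree}
d_M(v)=
\begin{cases}
2&\text{if }v\in\DD_1,\\
0&\text{if }v\in\DD_2,\\
1&\text{otherwise.}
\end{cases}
\end{equation}

\subsection{States Are Orientations}

\begin{lemma}[Degree Characterization]\label{lem:states}
Let $M$ be a state. An orientation of $\Gamma$ equals $\Gamma(M')$ for some
state $M'$ if and only if its out-degrees agree with $d_M$ outside $V$.
\end{lemma}

\begin{IEEEproof}
Call a vertex of $\B_1$ or $\B_2$ \emph{balanced} if it has equally many
right-pointing edges on its two sides. Equivalently, its out-degree is the
number of edges on its left, a number that does not depend on the orientation.

One side of such a vertex holds only its stem. So all these vertices are
balanced exactly when the right-pointing edges of each $\B_\ell$ form a
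matching $M'_\ell$ and the right-pointing stems are those of the matched
vertices. In particular, they are all balanced in $\Gamma(M)$. The hubs then
have out-degrees $|M'_1|$ and $N-|M'_2|$, which agree with $d_M$ exactly when
$(M'_1,M'_2)$ meets the budgets.
\end{IEEEproof}

\subsection{CLAPs Are Directed Paths}

\begin{lemma}[Translation]\label{lem:paths}
Let $M$ be a state.
\begin{enumerate}
\item[\textnormal{(i)}] The witnesses of a CLAP, joined to its nodes by stems,
form a directed walk from $\DD_1$ to $\DD_2$ in $\Gamma(M)$.
\item[\textnormal{(ii)}] If the budgets are minimum, every directed path from
$\DD_1$ to $\DD_2$ in $\Gamma(M)$ avoids the hubs, and its nodes in $V$, taken
in order, form a CLAP.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:stems}, the polarity condition for $u\xrightarrow{\ell}v$ says
precisely that $u\to u_\ell^-$ and $v_\ell^-\to v$. A path in $\B_\ell$ steps
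left and right in turn. So it is alternating if it is directed, and it is
directed if it is alternating and has a left step outside $M_\ell$.

(i) Every witness has such a step. In layer~1 it is the first step, out of the
unmatched vertex $u_1^-$. In layer~2 it is the last step, into the unmatched
vertex $v_2^-$.

(ii) A directed passage from $V$ through $\B_1$ to $h_1$, or from $h_2$
through $\B_2$ to $V$, begins and ends with a left-pointing stem. Between
these stems lies an alternating path with two unmatched ends. Exchanging its
matching and non-matching edges would enlarge a maximum matching. So our path
meets no hub.

Cut the path at its nodes in $V$. Each piece runs through a single $\B_\ell$,
and is an admissible segment by the first paragraph. Consecutive pieces lie in
different layers, because a node has only one edge to each layer.
\end{IEEEproof}

\subsection{Optimality via Path Reversal}

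\begin{theorem}[Path-or-Optimal]\label{thm:path}
For any budgets, a state $M$ is optimal if and only if $\Gamma(M)$ has no
directed path from $\DD_1$ to $\DD_2$.
\end{theorem}

\begin{IEEEproof}
If there is such a path, reverse it. Its two ends now have out-degree $1$, and
no other out-degree changes. By Lemma~\ref{lem:states} the new orientation
comes from a state. By \eqref{eq:degree} and \eqref{eq:objective}, both
$|\DD_1|$ and $|U|$ have dropped by one.

If there is none, let $R$ be the set of vertices reachable from $\DD_1$. It
contains $\DD_1$ and misses $\DD_2$. Let $M'$ be any state, and let $\DD'_1$
be its set $D'_1\setminus D'_2$. No edge leaves $R$ in $\Gamma(M)$, so
\[
\sum_{z\in R}d_M(z)=\#\{\text{edges inside }R\}\le\sum_{z\in R}d_{M'}(z).
\]
The terms with $z\notin V$ cancel by Lemma~\ref{lem:states}. Now
\eqref{eq:degree} gives
\begin{align*}
|\DD_1|&=\sum_{v\in R\cap V}\bigl(d_M(v)-1\bigr)\\
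&\le\sum_{v\in R\cap V}\bigl(d_{M'}(v)-1\bigr)\le|\DD'_1| .
\end{align*}
By \eqref{eq:objective}, $M$ is optimal.
\end{IEEEproof}

\begin{theorem}[CLAP-or-Optimal, Zheng and Zhang]\label{thm:main}
Let the budgets be minimum. For every state, the following are equivalent:
\begin{enumerate}
\item the state admits no CLAP;
\item it minimizes $\Delta$ among all states;
\item it minimizes $|U|$ among all states.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
A directed walk contains a directed path with the same ends. So by
Lemma~\ref{lem:paths}, a CLAP exists if and only if $\Gamma(M)$ has a directed
path from $\DD_1$ to $\DD_2$. Theorem~\ref{thm:path} gives
$1\Leftrightarrow3$, and \eqref{eq:objective} gives $2\Leftrightarrow3$.
\end{IEEEproof}

\section{Algorithmic Consequences}

The proof of Theorem~\ref{thm:main} is complete and does not depend on this
section.

\subsection{Convergence of CLAP-S}

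The algorithm CLAP-S of \cite{zz} repeatedly takes a CLAP with the fewest
segments and exchanges matching and non-matching edges along its witnesses.

\begin{corollary}[Shortest CLAPs]
Let the budgets be minimum. Any choice of witnesses for a shortest CLAP is
pairwise vertex-disjoint, and exchanging along them gives a state with $|U|$
smaller by one. Repeating this step until no CLAP exists yields an optimal
state.
\end{corollary}

\begin{IEEEproof}
Suppose two witnesses share a vertex. In the walk of
Lemma~\ref{lem:paths}(i), skip the part between the two visits. This removes a
node of $V$, so Lemma~\ref{lem:paths}(ii), applied to a path in the remaining
walk, gives a shorter CLAP. Hence the witnesses are disjoint and the walk is a
path. The exchange is the reversal of this path, as in
Theorem~\ref{thm:path}. The last claim follows from Theorem~\ref{thm:main}.
\end{IEEEproof}

\subsection{Time Complexity}

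Put $m=|E_1|+|E_2|$. The worst-case bound stated for CLAP-S is $O(N^2m)$
\cite{zz}. To improve it, we use two known algorithms, each running in time
$O((n+e)\sqrt n)$ on inputs with $n$ vertices and $e$ edges. The first finds a
maximum bipartite matching \cite{hk}. The second finds an integral maximum
flow in a unit-capacity network in which every vertex other than the source
and the sink has in-degree or out-degree at most one \cite{et}.

\begin{corollary}[One Flow Suffices]
For minimum budgets, an optimal state can be found in time $O((N+m)\sqrt N)$.
\end{corollary}

\begin{IEEEproof}
Compute a pair $M$ of maximum matchings. Delete the hubs from $\Gamma(M)$, add
a source with an edge to each node of $\DD_1$ and a sink with an edge from
each node of $\DD_2$, and give all edges capacity one. The degree condition
holds on $V$ by \eqref{eq:degree}. It holds on $\B_\ell$ because each vertex
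there is balanced in $\Gamma(M)$ and has a single edge on one side.

Compute an integral maximum flow and reverse the edges of $\Gamma(M)$ that
carry it. Out-degrees outside $V$ are preserved, so the result is $\Gamma(M')$
for a state $M'$. Its sets $\DD'_1$ and $\DD'_2$ consist of the nodes of
$\DD_1$ and $\DD_2$ whose added edges carry no flow. A directed path from
$\DD'_1$ to $\DD'_2$ would avoid the hubs by Lemma~\ref{lem:paths}(ii), and
would therefore augment the flow. So $M'$ is optimal by
Theorem~\ref{thm:path}.
\end{IEEEproof}

\section{Discussion}

\subsection{Summary and Positioning}

\textbf{Comparison with the original proof.} To show that a CLAP yields an
improvement, \cite{zz} uses an exchange principle, a classification of relay
nodes, a gain theorem and the feasibility of shortest CLAPs (its
Theorems~1--2, Lemmas~1--2 and Corollary~1). Here overlapping witnesses need
no treatment, since a walk contains a path. Relay nodes need none either,
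since reversing a path preserves its inner degrees. For the converse, one edge
count replaces the meta-graph and its case analysis (Lemmas~3--5,
Proposition~2 and Theorem~3 there). A competing state enters only through its
out-degrees, so no symmetric difference is ever decomposed.

\textbf{Comparison with general theorems.} A derivation from matroid
intersection \cite{edmonds,lawler} would still have to translate exchanges
into CLAPs. It would also rest on the matroid property of matchable sets, on a
lemma justifying simultaneous exchanges along a shortest path, and on a rank
bound. A derivation from Berge's theorem or from flow theory would likewise
need a translation, in addition to the theorem invoked. Our argument is
nearest to the flow method, as $\Gamma(M)$ is a residual graph in which
conservation is waived on $V$. Beyond the two translation lemmas, it needs
only the two paragraphs that prove Theorem~\ref{thm:path}.

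\subsection{Implications and Limitations}

The problem formulation in \cite{zz} allows arbitrary budgets before Remark~1
there sets them to their minimum values. Theorem~\ref{thm:main} needs that
convention. Let $V=\{a,b\}$, let both layers have the edges $(a,b)$ and
$(b,a)$, and take $k_1=k_2=1$. The state
\[
M_1=\{a_1^+b_1^-\},\qquad M_2=\{b_2^+a_2^-\}
\]
has $D_1=\{a\}$ and $D_2=\{b\}$. It admits no CLAP, because $a_\ell^-$ and
$b_\ell^-$ lie in different components of $\B_\ell$. Yet choosing the same
edge in both layers lowers $|U|$ from $2$ to $1$.

Theorem~\ref{thm:path} detects this improvement through the path
\[
a\to a_1^-\to b_1^+\to h_1\to a_1^+\to b_1^-\to b .
\]
Maximality was used in Section~\ref{sec:framework} only to keep paths away
from the hubs. For larger budgets, an optimal state still admits no CLAP, by
Lemma~\ref{lem:paths}(i) and Theorem~\ref{thm:path}. Paths through the hubs
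are what must be added to obtain the converse.

\end{document}
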